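# Lower bounds for evaluating mixed and componentwise condition numbers of the multidimensional total least squares problem with linear equality constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of the mixed and componentwise condition numbers of the multidimensional total least squares problem with linear equality constraint (TLSE). For data with at most $N$ rows and columns, the known exact formulae involve Kronecker products with up to $N^4$ entries, whereas the known compact upper bounds take $O(N^3)$ operations. We show that any sum of Kronecker products can be embedded, to any accuracy, in the scaled Jacobian of a uniquely solvable problem. Two worst-case lower bounds follow. First, for every $\epsilon>0$ there are $\delta>0$ and problems of every large order $N$ on which each entrywise majorant of the Jacobian that can be applied in $N^{4-\epsilon}$ nonnegative linear steps overestimates both condition numbers by a factor of at least $N^\delta$. This holds unconditionally, even with free precomputation. Second, under the Orthogonal Vectors hypothesis, neither number can be computed to relative accuracy $N^{-2}$ in time $N^{4-\epsilon}$ times a polynomial in the bit length of the entries. Conversely, given the singular value decompositions, $O(N^4)$ arithmetic operations suffice, up to logarithmic factors depending on the accuracy and the singular value gap. The hard problems have many right-hand sides and are badly scaled.

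## 1 Introduction

The multidimensional total least squares (TLS) model fits a system $AX\approx B$ when both $A\in\mathbb R^{q\times n}$ and $B\in\mathbb R^{q\times d}$ contain errors. Its numerical analysis goes back to Golub and Van Loan [7]. If the solution must also satisfy exact linear equations, one obtains the TLSE problem

$$
\min\|[\Delta A\ \ \Delta B]\|_F\quad\text{subject to}\quad (A+\Delta A)X=B+\Delta B,\quad CX=D,\tag{1.1}
$$

where $C\in\mathbb R^{p\times n}$ has full row rank and $D\in\mathbb R^{p\times d}$. For $d=1$ it was introduced in [5]. We assume $p+q\ge n+d$ and call $N=p+q$ the *order* of the problem.

Mixed and componentwise condition numbers [6] measure sensitivity to small relative changes in the individual data entries. They are therefore suited to sparse or badly scaled data. For nonsingular linear systems they are given by a few products of nonnegative matrices, as in Skeel's formula [17].

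For $d=1$, formulae, upper bounds and estimators were developed for the TLS problem by Diao and Sun [4], and for truncated TLS by Meng, Diao and Bai [15]. Liu and Jia [12] treated the TLSE problem. For $d>1$ and $p=0$, condition numbers were obtained by Zheng, Meng and Wei [20], with further results in [14].

The general case is due to Liu, Jia and Wei [13]. Their exact mixed and componentwise formulae involve a Jacobian with up to $N^4$ entries. To avoid forming it, they give compact upper bounds of cubic cost, which were within an order of magnitude of the true values in their experiments. This raises the question whether a better compact bound could be tight on every problem.

We know of no earlier lower bound on the cost of these condition numbers. In this paper we prove that every sum of Kronecker products occurs, approximately, as the dominant part of a scaled TLSE Jacobian (Theorem 3.2). This has the following consequences.

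- Among bounds obtained by majorizing the Jacobian entrywise, a worst-case overestimation factor $N^{o(1)}$ requires $N^{4-o(1)}$ nonnegative linear steps (Theorem 4.3). The class contains the bounds of [13], and those derived by the triangle inequality from any other factorization of the Jacobian.
- Under the Orthogonal Vectors hypothesis, the exponent 4 is necessary for arbitrary algorithms with relative accuracy $N^{-2}$ (Theorem 4.4). It is attained in arithmetic operations, up to logarithmic factors in the gap and the accuracy (Theorem 4.5).

Both lower bounds already hold for the unconstrained problem of [20].

Throughout, $|M|$ and matrix inequalities are understood entrywise, and $\circ$ is the entrywise product. The largest modulus of an entry is $\|M\|_{\max}$, and the largest row sum of $|M|$ is $\|M\|_\infty$. We write $e_i$ for a unit vector and $\mathbf 1$ for a vector of ones, and we use $\operatorname{vec}(PEZ)=(Z^T\otimes P)\operatorname{vec}(E)$.

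## 2 Preliminaries

We recall the results of [13] and then define the class of compact bounds to be studied.

### 2.1 The first order perturbation estimate and the condition numbers

Let the columns of $Q$ be an orthonormal basis of the null space of $[C\ \ D]$. Let $\sigma_1\ge\dots\ge\sigma_{n+d-p}$ be the singular values of $[A\ \ B]Q$, and suppose $\sigma_k>\sigma_{k+1}$ for some $1\le k\le n-p$. Multiply the right singular vectors belonging to $\sigma_{k+1},\dots,\sigma_{n+d-p}$ by $Q$, and collect them in

$$
V_2=\begin{bmatrix}V_{12}\\V_{22}\end{bmatrix},
$$

where $V_{22}$ has $d$ rows. If $V_{22}$ has full row rank, the minimum Frobenius norm TLSE solution is $X=-V_{12}V_{22}^\dagger$. If moreover $k=n-p$, the solution is unique, and we call the problem *generic* [13, Section 2.2].

Let $w$ be the vec of the entrywise modulus of the data matrix $\left[\begin{smallmatrix}C&D\\A&B\end{smallmatrix}\right]$. Let $K$ be the Jacobian of $\operatorname{vec}(X)$ with respect to the data. The mixed and componentwise condition numbers are

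$$
m=\frac{\||K|w\|_\infty}{\|X\|_{\max}},\qquad c=\left\|\frac{|K|w}{\operatorname{vec}(|X|)}\right\|_\infty,\tag{2.1}
$$

with entrywise division and $0/0=0$.

By [13, Theorems 4.2 and 4.6], the derivative of $X$ in the direction $E$ has the form

$$
\dot X=M_1Y^TM_2+M_3YM_4,\qquad Y=\Gamma\circ(M_5EM_6+M_7E^TM_8).\tag{2.2}
$$

The matrices $M_i$ have at most $N$ rows and columns. They are formed in $O(N^3)$ operations from the singular value decompositions (SVDs) of $[C\ \ D]$ and $[A\ \ B]Q$. The matrix $\Gamma$ is positive, each of its first $p$ columns is constant, and its other entries are

$$
\Gamma_{l,p+i}=\frac1{\sigma_i^2-\sigma_{k+l}^2},\qquad 1\le i\le k,\quad 1\le l\le n+d-p-k.\tag{2.3}
$$

For a generic problem with $p=0$, write $[A\ \ B]=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, and let $V_{11}$ be the first $n$ rows of $V_1$. Then $M_3=0$ and

$$
M_1=V_{11}^{-T},\quad M_2=V_{22}^{-1},\quad M_5=(U_2\Sigma_2)^T,\quad M_6=V_1,\quad M_7=V_2^T,\quad M_8=U_1\Sigma_1.\tag{2.4}
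$$

### 2.2 Majorants and their cost

A *majorant* is a matrix $\mathcal M\ge|K|$. Replacing $|K|$ by $\mathcal M$ in (2.1) gives upper bounds $m_{\mathcal M}\ge m$ and $c_{\mathcal M}\ge c$.

The *cost* of a nonnegative matrix $\mathcal M$ is the least number of steps needed to produce all its rows under the following rules:

- All nonnegative multiples of unit row vectors are available at the start.
- A step forms a nonnegative linear combination of two available vectors.

Thus the cost counts the operations in a subtraction-free evaluation of $f\mapsto\mathcal Mf$, also called a monotone linear circuit. The coefficients may depend on the problem in any way, and computing them is free. Passing to a submatrix, or scaling columns by nonnegative numbers, does not increase the cost.

The majorant $|K|$ has cost at most $N^4$. Let $\mathcal M^u$ be the matrix of the map (2.2) with each $M_i$ replaced by $|M_i|$. It is a majorant of cost $O(N^3)$, and it yields exactly the compact bounds $m^u,c^u$ of [13, Theorem 4.6]. More generally, any factorization $K=K_1\cdots K_j$ gives the majorant $|K_1|\cdots|K_j|$. Its cost is at most the total number of nonzeros in the factors.

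## 3 Relation of TLSE to an arbitrary sum of Kronecker products

We first write the derivative in bases that need not consist of singular vectors.

**Lemma 3.1** *Let $p=0$, and let $[V_1\ \ V_2]$ be orthogonal, where $V_2$ has $d$ columns and its bottom $d\times d$ block $V_{22}$ is nonsingular. Suppose*

$$
[A\ \ B]=\begin{bmatrix}A_1V_1^T\\A_2V_2^T\end{bmatrix},\qquad \sigma_n(A_1)\ge\|A_2\|_2+\tfrac12,\tag{3.1}
$$

*with $A_2$ square. Then the problem is generic and $X=-V_{12}V_{22}^{-1}$. For a conformally partitioned direction $E=\left[\begin{smallmatrix}E_1\\E_2\end{smallmatrix}\right]$, we have $\dot X=[I\ \ X]V_1YV_{22}^{-1}$, where*

$$
\mathcal S(Y):=A_1^TA_1Y-YA_2^TA_2=A_1^TE_1V_2+V_1^TE_2^TA_2.\tag{3.2}
$$

*Moreover, $\|Y\|_F\le2\|E\|_F$.*

*Proof.* In the basis $[V_1\ \ V_2]$, the Gram matrix of the data is $\operatorname{diag}(A_1^TA_1,A_2^TA_2)$. Hence $V_2$ spans the invariant subspace for its $d$ smallest eigenvalues. This subspace depends smoothly on the data [18, Chapter V], so after adding $tE$ it has a basis $V_2-tV_1Y+O(t^2)$. Inserting this basis in the invariance relation and multiplying by $V_1^T$ gives (3.2). Differentiating $[I\ \ X]V_2=0$ gives $\dot X$.

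In the singular bases of $A_1$ and $A_2$, each entry of $Y$ has the form $(\alpha z+\beta z')/(\alpha^2-\beta^2)$. Here $\alpha,\beta$ are singular values of $A_1,A_2$, and the sum of $z^2+z'^2$ over all entries is at most $\|E\|_F^2$. The norm bound follows from $\sqrt{\alpha^2+\beta^2}/(\alpha^2-\beta^2)\le1/(\alpha-\beta)\le2$. ∎

Given $P_l,Z_l\in\mathbb R^{r\times r}$, put

$$
\Phi=\sum_{l=1}^sZ_l^T\otimes P_l,\qquad\text{so that}\qquad \Phi_{(i,j),(a,b)}=\sum_{l=1}^s(P_l)_{ia}(Z_l)_{bj}.\tag{3.3}
$$

In the construction below, a large block of data selects the inputs that matter, and a large solution of low rank selects the outputs. Equation (3.2) connects them through $\Phi$.

**Theorem 3.2** *Let $s\ge2$, let $2r\ge4$ be a power of $4$, let $\Phi$ be as in (3.3), and let $0<\varepsilon\le1$. There are a generic problem with $p=0$, $n=d=2sr$, $q=4sr+2r$, and a number $\lambda>0$, such that:*

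*(a) all entries of $X$ have the same nonzero modulus, so that $m=c$;*

*(b) some $r^2\times r^2$ submatrix of $\lambda^{-1}K\operatorname{diag}(w)$ differs from $\Phi$ by at most $\varepsilon$ in each entry;*

*(c) $\big|\lambda^{-1}\||K|w\|_\infty-4\|\Phi\|_\infty\big|\le\varepsilon$.*

*Suppose also that $\varepsilon=\frac12$ and that the entries of $P_l,Z_l$ are integers of modulus at most $s$. Then the data can be taken to be integers with $(s\log r)^{O(1)}$ bits. The data and the rational numbers $\lambda$ and $\|X\|_{\max}$ can be computed in time $r^3(s\log r)^{O(1)}$.*

*Proof.* **Step 1: the data.** Put $\nu=sr$. Let $W_j$ be the Sylvester–Hadamard matrix of order $j$, which is symmetric, has entries $\pm1$, and satisfies $W_j^2=jI$. Define an orthogonal projector and an orthogonal matrix by

$$
\Pi=I_2\otimes\tfrac1s\mathbf 1\mathbf 1^T\otimes I_r,\qquad \Omega=\tfrac1{\sqrt{2r}}W_2\otimes I_s\otimes W_r.
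$$

For a small $\eta>0$, let $\gamma=4\eta^3/(4+\eta^6)$ and $\bar\gamma=(4-\eta^6)/(4+\eta^6)$. Then $\gamma^2+\bar\gamma^2=1$, $\gamma\le\eta^3$ and $1-\bar\gamma\le\eta^6$. Set

$$
R=I-\Pi+\gamma\Pi,\qquad V_1=\begin{bmatrix}\Omega R\\\bar\gamma\Pi\end{bmatrix},\qquad V_2=\begin{bmatrix}-\bar\gamma\Omega\Pi\\R\end{bmatrix}.
$$

Since $R^2+\bar\gamma^2\Pi=I$ and $R\Pi=\Pi R$, the matrix $[V_1\ \ V_2]$ is orthogonal.

A Cauchy matrix with distinct nodes is nonsingular. Hence there are $G_1,\dots,G_s\in\mathbb R^{r\times r}$ with

$$
\sum_{h=1}^s\frac{G_h}{(s+h)^2\big((s+h)^2-l^2\big)}=W_rP_l,\qquad l=1,\dots,s.\tag{3.4}
$$

Stack them in $G\in\mathbb R^{\nu\times r}$. Let

$$
\Lambda_1=\operatorname{diag}(s+1,\dots,2s)\otimes I_r,\qquad \Lambda_2=\operatorname{diag}(1,\dots,s)\otimes I_r,
$$

and let $\zeta=e_1-e_2\in\mathbb R^s$. Define $F\in\mathbb R^{\nu\times\nu}$ by $F^T\Lambda_2=\zeta\otimes[Z_1\ \cdots\ Z_s]$. The data are given by (3.1) with

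$$
A_1=\begin{bmatrix}2sI_\nu&0\\0&\Lambda_1\\\eta^{-3}\mathbf 1_r\mathbf 1_\nu^T&\eta G^T\\\eta^{-3}\mathbf 1_r\mathbf 1_\nu^T&-\eta G^T\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\\eta F&\Lambda_2\end{bmatrix}\in\mathbb R^{2\nu\times2\nu}.
$$

Let $\Xi=q+\|G\|_F+\|F\|_F$, and assume $\eta\le1/(2\Xi)$. In Steps 1–3, $O(\eta^j)$ denotes a quantity of Frobenius norm at most $\Xi^{c_0}\eta^j$, where $c_0$ is an absolute constant. We have

$$
A_1^TA_1=\begin{bmatrix}4s^2I+2r\eta^{-6}\mathbf 1\mathbf 1^T&0\\0&\Lambda_1^2+2\eta^2GG^T\end{bmatrix},\qquad
A_2^TA_2=\begin{bmatrix}\eta^2F^TF&\eta F^T\Lambda_2\\\eta\Lambda_2F&\Lambda_2^2\end{bmatrix}.\tag{3.5}
$$

Thus $\sigma_n(A_1)\ge s+1$ and $\|A_2\|_2\le s+\frac12$. Lemma 3.1 applies, and $\mathcal S^{-1}$ has norm at most 1 with respect to the Frobenius norm. The solution is

$$
X=\frac{\bar\gamma}{\gamma}\,\Omega\Pi=\frac{\bar\gamma}{\gamma s\sqrt{2r}}\,W_2\otimes\mathbf 1\mathbf 1^T\otimes W_r,
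$$

which proves (a).

**Step 2: the dominant entries.** Direct multiplication gives $[I\ \ X]V_1=\Omega R^{-1}$ and $\gamma R^{-1}=\Pi+\gamma(I-\Pi)$. So whenever $\|E\|_F=1$, Lemma 3.1 yields

$$
\|\gamma^2\dot X\|_F\le2,\qquad \gamma^2\dot X=\Omega\Pi Y\Pi+O(\eta^3).\tag{3.6}
$$

Let $\omega=\left[\begin{smallmatrix}\mathbf 1_\nu\\0\end{smallmatrix}\right]$. Since $\Pi\omega=\omega$, we have $V_1\omega=\left[\begin{smallmatrix}\gamma\Omega\omega\\\bar\gamma\omega\end{smallmatrix}\right]$.

Call a data entry *heavy* if it lies in one of the last $2r$ rows of $A_1V_1^T$ and in one of the first $\nu$ columns of $B$. Heavy entries equal $\eta^{-3}+O(1)$. All other entries are $O(1)$, because $\eta^{-3}\gamma\le1$.

**Step 3: the derivative at a heavy entry.** Index the row of a heavy entry by $(\pm,a)$, according to the sign of $\pm\eta G^T$. Index its column by $(t,b)$, where $1\le t\le s$ and $1\le a,b\le r$. Let $E$ be the unit matrix at this position, and put

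$$
y=(e_t-\tfrac1s\mathbf 1)\otimes e_b,\qquad z^T=[(e_t\otimes e_b)^T\ \ 0]R=[y^T\ \ 0]+O(\eta^3).
$$

The right-hand side of (3.2) is

$$
\eta^{-3}\omega z^T\pm\eta\begin{bmatrix}0&0\\Ge_ay^T&0\end{bmatrix}+O(\eta^4).\tag{3.7}
$$

The vector $\omega$ is an eigenvector of $A_1^TA_1$ with eigenvalue $\mu_0=4s^2+2r\nu\eta^{-6}$. The first term of (3.7) therefore contributes

$$
\eta^{-3}\omega z^T(\mu_0I-A_2^TA_2)^{-1}=O(\eta^3)
$$

to $Y$. For the second term, define

$$
\widehat Y=\pm\begin{bmatrix}0&0\\\eta Y_1&\eta^2Y_2\end{bmatrix},\qquad Y_1=\Lambda_1^{-2}Ge_ay^T,\qquad \Lambda_1^2Y_2-Y_2\Lambda_2^2=Y_1F^T\Lambda_2.
$$

By (3.5), $\mathcal S(\widehat Y)$ equals the second term of (3.7) up to $O(\eta^3)$. Hence $Y=\widehat Y+O(\eta^3)$.

Since $y^TF^T\Lambda_2=\zeta_te_b^T[Z_1\ \cdots\ Z_s]$, the $(h,l)$ block of $Y_2$ is

$$
\frac{\zeta_t\,G_he_ae_b^TZ_l}{(s+h)^2\big((s+h)^2-l^2\big)}.
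$$

By (3.4), these blocks sum to $\zeta_tW_r\sum_lP_le_ae_b^TZ_l$. Also $Y_1(\mathbf 1\mathbf 1^T\otimes I_r)=0$. With $\chi=\sqrt{2r}/(2s^2)$, we obtain

$$
\Omega\Pi\widehat Y\Pi=\eta^2\chi\,\mathcal T,\qquad \mathcal T=\pm\zeta_t\begin{bmatrix}0&1\\0&-1\end{bmatrix}\otimes\mathbf 1\mathbf 1^T\otimes\sum_{l=1}^sP_le_ae_b^TZ_l.
$$

Take $\lambda=\chi/(\eta\gamma^2)$. By Step 2, the column of $\lambda^{-1}K\operatorname{diag}(w)$ belonging to a heavy entry is $\operatorname{vec}(\mathcal T)+O(\eta)$. Every other column is $O(\eta)$. Thus

$$
\lambda^{-1}K\operatorname{diag}(w)=\widehat\Phi+O(\eta),
$$

where $\widehat\Phi$ contains $\Phi$ as a submatrix. Each nonzero row of $\widehat\Phi$ consists of zeros and four signed copies of a row of $\Phi$, one for each choice of $\pm$ and $t\in\{1,2\}$. Choosing $\eta\le\varepsilon\,\Xi^{-c_1}$, for a large absolute constant $c_1$, proves (b) and (c).

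**Step 4: bit length.** Assume the additional hypotheses. By Cramer's rule, the entries of $G$ and $F$ have a common denominator, and this denominator and all numerators have $(s\log r)^{O(1)}$ bits. Take $\eta$ to be a power of $\frac12$ with $\log(1/\eta)=O(\log\Xi)$. Since $\sqrt{2r}$ is an integer, the same size bound holds for the data, for $\lambda$ and for $\|X\|_{\max}$.

Forming the data requires solving (3.4) and a constant number of matrix products of order $O(sr)$. Finally, multiplying the data by a common denominator changes neither $X$ nor $K\operatorname{diag}(w)$. ∎

**Remark 3.1** Constraints can be added to these problems. Replace $A$ by $[A\ \ 0]$ with $p$ new columns, and take $C=[0\ \ I_p]$, $D=0$. The problem remains generic, with solution $\left[\begin{smallmatrix}X\\0\end{smallmatrix}\right]$. Small perturbations that preserve the zero entries keep the new unknowns at zero, and act on $X$ as before. Hence $K\operatorname{diag}(w)$ only gains zero rows and columns, and $m,c$ are unchanged. Appending zero rows to $[A\ \ B]$ likewise only adds zero columns to $K\operatorname{diag}(w)$.

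## 4 Lower bounds for the condition numbers of TLSE

### 4.1 Compact upper bounds

An $\ell\times\ell$ *rectangle* is the set of positions in $\ell$ given rows and $\ell$ given columns. It is classical that a dense zero–one matrix without large all-ones rectangles needs a large monotone circuit; see Nechiporuk [16], Chazelle [3] and the survey [10]. A majorant may be positive everywhere, so we need a version that uses only the sum of its entries.

**Lemma 4.1** *Let $\mathcal M\ge0$ be an $n_1\times n_1$ matrix of cost at most $S$. Suppose $\mathcal M_{xy}\ge1$ on a set $\mathcal E$ of positions containing no $\ell\times\ell$ rectangle. For $0<\rho<1$ and $h=\lceil2\ell/\rho\rceil$,*

$$
|\mathcal E|\le\rho\,\mathbf 1^T\mathcal M\mathbf 1+Sh^2\ell(2/\rho)^\ell+n_1h.\tag{4.1}
$$

*Proof.* We maintain a family $\mathcal J$ of $h$-element sets of columns. Every available vector is written as a nonnegative combination of the indicators $\mathbf 1_J^T$, $J\in\mathcal J$, plus a nonnegative remainder with fewer than $h$ nonzeros. At the start, $\mathcal J$ is empty.

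A step combines two remainders into a vector with at most $2h-2$ nonzeros. While this vector has at least $h$ nonzeros, choose a set $J$ of $h$ of them and add $J$ to $\mathcal J$. Subtract the largest multiple of $\mathbf 1_J^T$ that leaves the vector nonnegative. Each subtraction removes a nonzero, so a step adds fewer than $h$ sets. Therefore

$$
\mathcal M=\mathcal M_0+\sum_{J\in\mathcal J}g_J\mathbf 1_J^T,\qquad g_J\ge0,\qquad|\mathcal J|\le Sh,
$$

where $\mathcal M_0\ge0$ has fewer than $h$ nonzeros in each row.

Call a row $x$ *rich* for $J$ if $(x,y)\in\mathcal E$ for more than $\rho h$ columns $y\in J$. We count these rows as in Kővári, Sós and Turán [11]. For each $\ell$-subset of $J$, fewer than $\ell$ rows have all $\ell$ corresponding positions in $\mathcal E$. Since $\rho h\ge2\ell$, the number of rich rows is at most

$$
\ell\binom h\ell\Big/\binom{\lceil\rho h\rceil}{\ell}\le\ell\Big(\frac h{\rho h-\ell}\Big)^\ell\le\ell(2/\rho)^\ell.
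$$

Remove from $\mathcal E$ the support of $\mathcal M_0$. Also remove every $(x,y)$ such that $x$ is rich for some $J\in\mathcal J$ containing $y$. The last two terms of (4.1) bound the number of positions removed.

At each remaining position, $1\le\sum g_J(x)$, where the sum runs over the sets $J\ni y$ for which $x$ is not rich. Summing over these positions shows that their number is at most $\rho h\sum_J\mathbf 1^Tg_J\le\rho\,\mathbf 1^T\mathcal M\mathbf 1$. ∎

Next we construct a short sum of Kronecker products that has a noticeable part of its mass on such a set $\mathcal E$. The expansion of an entrywise power used below is a standard device for bounding rank; compare [2].

**Lemma 4.2** *For $0<\xi\le\frac1{10}$ there is an integer $\ell$ with the following property. For all large $r$, some matrix $\Phi$ of the form (3.3), with $2\le s\le r^\xi$, equals $1$ on a set $\mathcal E$ that contains no $\ell\times\ell$ rectangle and satisfies*

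$$
|\mathcal E|\ge r^{4-\xi},\qquad \|\Phi\|_\infty\le(\ln r)^2\,|\mathcal E|/r^2.
$$

*Proof.* Choose a positive integer $\theta$ with $\ln(2700\theta^2)<\xi\theta$, and put

$$
\ell=450\theta,\qquad\kappa=\lceil\ln r\rceil,\qquad g=2\ell\kappa,\qquad\mu=2\lceil\kappa/(2\theta)\rceil.
$$

Then $g\mu\ge900\kappa^2$ and $g/\mu\le900\theta^2$. For large $r$ we also have $(2700\theta^2)^\mu\le r^\xi/2$.

Let $T$ be a sum of $g$ independent random signs. In the expansion of $\mathbb E\,T^\mu$, keep only the terms in which $\mu/2$ distinct signs occur twice each. This gives

$$
\mathbb E\,T^\mu\ge\binom g{\mu/2}\frac{\mu!}{2^{\mu/2}}\ge\big(\sqrt{g\mu}/\mathrm e\big)^\mu.
$$

Let $t\in\{1,\dots,g\}$ maximize $t^\mu\Pr(T=t)$, and put $\pi=\Pr(T=t)$. By symmetry, $\mathbb E\,T^\mu\le2g\pi t^\mu$. Since $(2g)^{1/\mu}\to1$, for large $r$ we have

$$
\pi t^\mu\ge(\sqrt{g\mu}/3)^\mu\ge(10\kappa)^\mu.
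$$

Using $\pi\le1$ and $t\le g=900\theta\kappa$, we conclude that

$$
t\ge10\kappa,\qquad \pi\ge(90\theta)^{-\mu}\ge2r^{-\xi},\qquad (g/t)^\mu\le(90\theta)^\mu\le r^\xi.\tag{4.2}
$$

Choose independent uniform vectors $u_{ia},v_{bj}\in\{-1,1\}^g$ for $1\le i,a,b,j\le r$. Define

$$
\Phi_{(i,j),(a,b)}=\big(u_{ia}^Tv_{bj}/t\big)^\mu,\qquad \mathcal E=\{((i,j),(a,b)):u_{ia}^Tv_{bj}=t\}.
$$

On sign vectors, $(u^Tv)^\mu$ is a linear combination of the products $\prod_{h\in I}u(h)\prod_{h\in I}v(h)$ with $|I|\le\mu$. Hence $\Phi$ has the form (3.3), with

$$
s=\sum_{h\le\mu}\binom gh\le(3g/\mu)^\mu\le r^\xi.
$$

Fix a row $(i,j)$ and condition on all the vectors $v_{bj}$. The $r$ sums $\sum_b\Phi_{(i,j),(a,b)}$, one for each $a$, are independent. They lie in $[0,r^{1+\xi}]$ and have mean at most $2g\pi r$. The corresponding counts of positions in $\mathcal E$ are also independent, lie in $[0,r]$, and have mean $\pi r$.

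By Hoeffding's inequality and (4.2), each of the two totals deviates from its mean by $\pi r^2/2$ or more with probability at most $2\exp(-2r^{1-4\xi})$. A union bound over the rows shows that, with probability tending to 1,

$$
|\mathcal E|\ge\pi r^4/2\ge r^{4-\xi},\qquad\|\Phi\|_\infty\le3g\pi r^2\le6g|\mathcal E|/r^2.
$$

For large $r$, we have $6g\le(\ln r)^2$.

Finally, fix an $\ell\times\ell$ rectangle. Distinct positions involve distinct pairs of indices $((i,a),(b,j))$. The sum of the $\ell^2$ inner products in the rectangle is therefore a sum of $g$ independent copies of $x^THy$. Here $x,y$ are independent vectors of random signs, and $H$ is a zero–one matrix with $\|H\|_F=\ell$.

Applying $\cosh z\le\exp(z^2/2)$ first to $x$ and then to $y$, we may replace both by standard Gaussian vectors in the following bound:

$$
\mathbb E\exp\Big(\frac{x^THy}{2\ell}\Big)\le\prod_i\Big(1-\frac{\sigma_i(H)^2}{4\ell^2}\Big)^{-1/2}\le(3/4)^{-1/2}\le \mathrm e^{1/4}.
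$$

By Markov's inequality, the rectangle lies in $\mathcal E$ with probability at most

$$
\exp(-\ell t/2+g/4)\le\exp(-9\ell\kappa/2).
$$

There are at most $r^{4\ell}\le\exp(4\ell\kappa)$ rectangles. With probability tending to 1, none lies in $\mathcal E$. ∎

**Theorem 4.3** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for all large $N$ and all $0\le p\le N/2$. There is a generic TLSE problem of order $N$ with $p$ constraints, and with $0<m=c<\infty$, for which every majorant $\mathcal M$ of cost at most $N^{4-\epsilon}$ satisfies*

$$
m_{\mathcal M}\ge N^\delta m,\qquad c_{\mathcal M}\ge N^\delta c.
$$

*Proof.* We may assume $\epsilon\le1$. Put $\xi=\epsilon/10$, and take $\ell$ from Lemma 4.2. Let $r$ be the largest integer such that $2r$ is a power of 4 and $10r^{1+\xi}\le N$. Then $N\le50r^{1+\xi}$.

Take $\Phi$ and $\mathcal E$ from Lemma 4.2, and apply Theorem 3.2 with $\varepsilon=\frac12$. The resulting problem has order at most $5sr\le N/2$. Use Remark 3.1 to obtain $p$ constraints and order $N$. Since $\|\Phi\|_\infty\ge1$, part (c) gives

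$$
0<\||K|w\|_\infty\le5\lambda\|\Phi\|_\infty.\tag{4.3}
$$

Let $\mathcal M'$ be the submatrix of $2\lambda^{-1}\mathcal M\operatorname{diag}(w)$ in the positions specified by part (b). Its entries are at least 1 on $\mathcal E$. Its cost is at most $N^{4-\epsilon}=O(r^{4-6\xi})$.

Apply Lemma 4.1 with $n_1=r^2$ and $\rho=r^{-\xi/(\ell+2)}$. We have $h^2\ell(2/\rho)^\ell=O(r^\xi)$, so the last two terms of (4.1) are $O(r^{4-5\xi})$. For large $r$, their sum is at most $|\mathcal E|/2$. Consequently,

$$
\|\mathcal M'\|_\infty\ge\frac{\mathbf 1^T\mathcal M'\mathbf 1}{r^2}\ge\frac{|\mathcal E|}{2\rho r^2}\ge\frac{\|\Phi\|_\infty}{2\rho(\ln r)^2}.
$$

The rows of $\mathcal M'$ belong to entries of the solution that have modulus $\|X\|_{\max}$. Using (4.3) and $m=c$, we get

$$
\min\Big\{\frac{m_{\mathcal M}}m,\frac{c_{\mathcal M}}c\Big\}\ge\frac{r^{\xi/(\ell+2)}}{20(\ln r)^2}.
$$

For large $N$, this is at least $N^\delta$ with $\delta=\xi/(2\ell+4)$. ∎

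**Remark 4.1** The theorem allows any choice of singular vectors, any other factorization, and a different majorant for each problem. It depends on having many right-hand sides: for $d=1$, the matrix $|K|$ itself has cost at most $N^3$.

### 4.2 Accurate evaluation

We now allow arbitrary algorithms on a word RAM, including randomized ones with error probability at most $\frac13$.

The Orthogonal Vectors (OV) problem asks whether two lists of $n_0$ vectors in $\{0,1\}^g$ contain an orthogonal pair, with one vector from each list. The *OV hypothesis* states that no algorithm solves it in time $n_0^{2-\epsilon}g^{O(1)}$ for a fixed $\epsilon>0$. It follows from the randomized Strong Exponential Time Hypothesis [19]. The recent refutation of the 3SUM and APSP hypotheses does not affect it [1].

**Theorem 4.4** *Assume the OV hypothesis, and let $\epsilon>0$. No algorithm computes $m$, or $c$, with relative error at most $N^{-2}$ in time $N^{4-\epsilon}\beta^{O(1)}$ for all generic problems of order $N$ with $\beta$-bit integer data. This remains true under the restrictions $p=0$ and $n=d$.*

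*Proof.* We may assume $\epsilon\le1$. Given an OV instance, choose $r=O(\sqrt{n_0})$ such that $2r$ is a power of 4 and $r^2\ge2n_0$. Repeating vectors if necessary, write the first list as $u_{ia}$ with $i\le r$, $a\le r/2$. Write the second as $v_{bj}$ with $b,j\le r$.

Put $s=g+1$. For $l\le g$, set

$$
(P_l)_{ia}=(P_l)_{i,a+r/2}=u_{ia}(l),\qquad (Z_l)_{bj}=v_{bj}(l).
$$

Let $Z_s=\mathbf 1\mathbf 1^T$. Let $P_s$ have entries $-1$ in its first $r/2$ columns and $-g$ in the others.

For every $a\le r/2$ and $b\le r$, row $(i,j)$ of $\Phi$ contains the two entries $z-1$ and $z-g$, where $z=u_{ia}^Tv_{bj}$. Now

$$
|z-1|+|z-g|=\begin{cases}g+1,&z=0,\\g-1,&1\le z\le g.\end{cases}
$$

Write $\phi=(g-1)r^2/2$. If there is no orthogonal pair, then $\|\Phi\|_\infty=\phi$. Otherwise, $\phi+2\le\|\Phi\|_\infty\le sr^2/2$.

Apply Theorem 3.2 with $\varepsilon=\frac12$. The number

$$
m\|X\|_{\max}/\lambda=c\|X\|_{\max}/\lambda
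$$

is at most $4\phi+1$ in the first case. In the second case it lies between $4\phi+7$ and $2sr^2+1$. Since $N\ge4sr$, a relative error of $N^{-2}$ changes it by less than 1. Comparison with $4\phi+4$ therefore decides the OV instance.

We have $N=O(g\sqrt{n_0})$ and $\beta=(g\log n_0)^{O(1)}$. The construction and the assumed algorithm together take time

$$
(n_0^{3/2}+n_0^{2-\epsilon/2})(g\log n_0)^{O(1)},
$$

which contradicts the hypothesis. ∎

Forming $K$ by applying (2.2) to every unit matrix costs $O(N^5)$ operations with classical matrix multiplication. The exponent can be reduced to 4 by the separable expansion of the Cauchy kernel familiar from multipole methods [8].

**Theorem 4.5** *Under the assumptions of Section 2.1, suppose the matrices in (2.2) and the singular values are given. Put*

$$
\psi=\frac{\sigma_1^2-\sigma_{k+1}^2}{\sigma_k^2-\sigma_{k+1}^2}.
$$

*For every integer $J\ge1$, one can compute in $O(JN^4\log(2\psi))$ exact arithmetic operations a vector $z$ such that*

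$$
\big|z-|K|w\big|\le3^{-J}\mathcal M^uw.
$$

*In particular, $m$ is obtained with error at most $3^{-J}m^u$. If $c^u$ is finite, $c$ is obtained with error at most $3^{-J}c^u$.*

*Proof.* The entries (2.3) equal $1/(x_i+y_l)$, where

$$
x_i=\sigma_i^2-\sigma_{k+1}^2>0,\qquad y_l=\sigma_{k+1}^2-\sigma_{k+l}^2\ge0.
$$

Cover the $x_i$ by at most $1+\log_2\psi$ disjoint intervals of the form $[\frac23x_0,\frac43x_0)$. For $x$ in such an interval and $y\ge0$,

$$
\sum_{j=0}^{J-1}\frac{(x_0-x)^j}{(x_0+y)^{j+1}}=\frac1{x+y}\Big(1-\Big(\frac{x_0-x}{x_0+y}\Big)^J\Big).
$$

The relative error of this approximation to $1/(x+y)$ is at most $3^{-J}$. The first $p$ columns of $\Gamma$ have rank at most one. We thus obtain a matrix $\widetilde\Gamma$ with $|\widetilde\Gamma-\Gamma|\le3^{-J}\Gamma$, written as a sum of $O(J\log(2\psi))$ matrices of rank one.

Let $\widetilde K$ be the matrix of (2.2) with $\widetilde\Gamma$ in place of $\Gamma$. Then $|\widetilde K-K|\le3^{-J}\mathcal M^u$.

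Entrywise multiplication by a matrix of rank one is a row and column scaling. Each rank-one term therefore contributes four maps of the form $E\mapsto PEZ$ or $E\mapsto PE^TZ$, whose factors are found in $O(N^3)$ operations. Each of the at most $N^4$ entries of $\widetilde K$ then costs $O(J\log(2\psi))$ operations. Take $z=|\widetilde K|w$. ∎

**Remark 4.2** Theorem 4.4 does not extend to a fixed relative accuracy. If $f$ has independent standard Cauchy entries, the modulus of the $x$-th entry of $K\operatorname{diag}(w)f$ has median $(|K|w)_x$. This is the basis of Indyk's $\ell_1$ estimator [9], which also appears in interval uncertainty analysis as the Cauchy deviate method of Kreinovich and Ferson. Sample medians from $O(\varepsilon^{-2}\log N)$ evaluations of (2.2) give $m$ and $c$ within relative error $\varepsilon$, with high probability. Each evaluation costs $O(N^3)$ operations. The method uses cancellation and does not give a guaranteed upper bound, so it is consistent with Theorem 4.3.

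## 5 Examples

Both examples are worked in exact arithmetic.

*Example 1.* The particular bounds $m^u,c^u$ can lose an arbitrarily large factor in fixed dimension. Take $p=0$, $\tau>1$, and

$$
[A\ \ B]=\left[\begin{array}{cc|c}1&0&\tau\\\tau&-1&0\\0&0&0\end{array}\right],\qquad X=\begin{bmatrix}\tau\\\tau^2\end{bmatrix}.
$$

The singular values are $\sqrt{1+\tau^2\pm\tau}$ and 0. Up to signs, the nonzero rows of $U_1$ form $U=W_2/\sqrt2$.

Let $A_0$ be the first two rows of $A$. Then $A_0^{-1}=A_0$ and $V_{11}^{-T}\Sigma_1^{-1}=A_0U$. The first two entries of $|A||X|+|B|$ form the vector $f=(2\tau,2\tau^2)^T$. By (2.2) and (2.4),

$$
|K|w=|A_0|f=\begin{bmatrix}2\tau\\4\tau^2\end{bmatrix},\qquad
\mathcal M^uw=|A_0U|\,|U|^Tf=\begin{bmatrix}1&1\\\tau&\tau\end{bmatrix}f.
$$

Hence $m=c=4$ for every $\tau>1$, while $m^u=c^u=2+2\tau$. For this small problem, $|K|$ is a cheap replacement for $\mathcal M^u$. Theorem 4.3 shows that in general there is no cheap majorant that is always tight.

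*Example 2.* The loss in Theorem 4.3 cannot be made superpolynomial. For any problem, split the rows of $|K|$ into groups of at most $j$ rows, using as few groups as possible. Replace each row by the entrywise maximum over its group. This gives a majorant of cost at most $N^2\lceil N^2/j\rceil$ with $m_{\mathcal M}\le jm$.

For $0<\epsilon\le1$, the choice $j=\lceil2N^\epsilon\rceil$ has cost at most $N^{4-\epsilon}$. Therefore $\delta\le\epsilon$ is necessary in Theorem 4.3. Our proof gives $\delta$ of order $\epsilon^2/\log(1/\epsilon)$ as $\epsilon\to0$, with a very small constant.

## 6 Conclusion

We have embedded arbitrary sums of Kronecker products in the scaled Jacobian of the multidimensional TLSE problem. As a result, no entrywise majorant of cost $N^{4-\epsilon}$ gives mixed or componentwise bounds that are always within a subpolynomial factor of the true values. Under the OV hypothesis, the exponent 4 is also necessary for evaluation to relative accuracy $N^{-2}$. It is attained in arithmetic operations, up to logarithmic factors in the gap and the accuracy.

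These are asymptotic worst-case results for badly scaled data, and they do not conflict with the good behaviour observed in [13]. We have not determined the best $\delta$ in Theorem 4.3, or the precise accuracy at which quartic cost becomes necessary.
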